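# The Local Lemma Without Locks: Perturbed Iterate Analysis for Asynchronous Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the algorithmic Lovász Local Lemma survives lock-free execution. Cores sample one of $n$ constraints, read its variables inconsistently, and add a random increment to them if the constraint appears violated. An adaptive adversary controls all timing. If each operation overlaps at most $\tau$ others, the serial Moser–Tardos guarantee holds, up to Shearer's bound, with each violation probability $p$ replaced by $p+4\tau/n$. This gives convergence to an exact global minimizer of a nonconvex objective, with linear speedup for $\tau=O(n/\Delta)$, where $\Delta$ is the maximum conflict degree. We show that this range is optimal up to an absolute constant. On locally sparse $k$-CNF formulas, including random formulas of density $c2^k/k^2$, no delay bound is needed: every schedule finishes in $O(\log n)$ rounds.

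## 1 Introduction

Lock-free algorithms such as Hogwild! [1] let many cores update a shared vector without coordination. Mania et al. [2] explained their success on strongly convex problems by viewing a lock-free run as a serial run with noisy inputs. They obtained linear speedup while the overlap $\tau$ is at most of order $n$ divided by the average degree of the conflict graph. They then asked which nonconvex problems admit such guarantees, and how far the viewpoint extends to general asynchronous iterative algorithms.

The Lovász Local Lemma is a natural test, because its hypothesis concerns the same conflict graph. Suppose that each constraint fails with probability at most $p$ and shares variables with at most $\Delta$ constraints. If $ep\Delta\le1$, then repeatedly resampling violated constraints finds a solution [3]. However, this algorithm has no step size and does not contract toward a minimizer. A stale read can make a satisfied constraint look violated, and the needless update can cause more stale reads and more violations.

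We develop a perturbed iterate analysis for such algorithms and prove three results.

1. **Asynchrony is additive noise on the probabilities** (Theorem 6). Lock-free resampling converges whenever the numbers $p_i+4\tau/n$ satisfy Shearer's condition. In particular, it converges if
$$e\,(p+4\tau/n)\,\Delta\le 1 .$$
The theorem covers general additive update rules and nonuniform sampling. It assumes no independence between reads and samples.
2. **Locally sparse formulas tolerate arbitrary delays** (Theorem 9). All $n$ clauses may be processed at once, at adversarial speeds.
3. **In general, the threshold is $\Theta(n/\Delta)$** (Theorem 13). Overlap $81n/\Delta$ can force exponential running time, however small $p$ is. Even cores running in lock-step fail a logarithmic factor above the threshold (Theorem 14).

### 1.1 Related work

Convergence under arbitrary delays was first studied for contracting linear iterations [4]. For convex problems, [5] sharpened the analysis of [2], and [6, 7] allowed timing to depend on the samples. Nonconvex results include convergence to stationary points [8] and guarantees for particular matrix problems [9]. Among discrete algorithms, asynchronous Gibbs sampling has been analyzed under Dobrushin's contraction condition [10], and correlation clustering with a loss in the approximation guarantee [11]. Cyclades [12] removes conflicts by partitioning batches of samples in advance.

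Kolipaka and Szegedy [13] extended the analysis of Moser and Tardos [3] to Shearer's condition [14], the best criterion that depends only on the probabilities and the dependency graph. The parallel algorithms of [3, 15, 16] use independent sets to prevent conflicting resamplings. Recent distributed algorithms such as [17] use synchronous communication. For large $\Delta$, these coordinated methods need fewer rounds than ours. Our subject is what happens without coordination.

The closest robustness result is that of Achlioptas, Iliopoulos and Vlassis [18], who let each step of a serial search be corrupted with a fixed probability. Their criterion does not reach Shearer's bound, even without noise. Their model also differs from a lock-free run, where the scheduler decides which steps race. We know of no earlier local lemma for lock-free execution.

## 2 Perturbed Local Search

**Preliminaries and Notation.** Let $G$ be a finite abelian group. We minimize
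$$f(x)=\frac1n\sum_{i=1}^n \mathbf 1\{[x]_{e_i}\in A_i\},\qquad x\in G^d,$$
where $e_i\subseteq\{1,\dots,d\}$ and $A_i\subseteq G^{e_i}$ are nonempty. Term $i$ is *violated* if $[x]_{e_i}\in A_i$. A *solution* is a point with $f(x)=0$. Terms $i$ and $j$ *conflict* if $e_i\cap e_j\neq\emptyset$. We write $\Delta$ for the largest number of terms that conflict with one term, itself included.

The initial point $x_0$ is uniform on $G^d$. Enlarging $G$ accommodates any product distribution on finite domains with rational probabilities.

**Perturbed Iterates.** An *update rule* assigns to each $z\in A_i$ a distribution $\rho_i(z,\cdot)$ of increments in $G^{e_i}$. We put $\rho_i(z,\cdot)=0$ for $z\notin A_i$, and extend increments by zero outside $e_i$. We study iterations
$$x\leftarrow x+u,\qquad u\sim\rho_i(\hat x,\cdot),$$
in which the input $\hat x$ may differ from $[x]_{e_i}$. Two numbers describe the rule:
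$$p_i=\max_{y}\sum_u\rho_i(y-u,u),\qquad \lambda_i=\sum_u\max_z\rho_i(z,u)\ \ge 1 .$$
The first is the *charge* used in serial analyses [19]. The second measures how strongly the increment can depend on a corrupted input.

The *resampling rule* takes $u$ uniform. Run serially, it is the Moser–Tardos algorithm. For this rule, $p_i$ is the probability that a uniform point violates term $i$, and $\lambda_i=1$.

**Witness graphs.** Following [13, 16], a *witness* is a finite directed acyclic graph with one sink, whose nodes are labeled by terms. Two nodes are joined exactly when their labels conflict. Witnesses are counted up to isomorphism. A node used as a subscript stands for its label. For $w\in[0,\infty)^n$, let $w(H)=\prod_{a\in H}w_a$, and let $\mu_i(w)$ be the sum of $w(H)$ over witnesses whose sink has label $i$.

For each independent set $I$ of the conflict graph, put
$$Q_I(w)=\sum_{J\supseteq I,\ J\text{ independent}}(-1)^{|J|-|I|}\prod_{j\in J}w_j .$$
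*Shearer's condition* is that $Q_\emptyset(w)>0$ and all $Q_I(w)\ge0$. It implies $w_i\le1$, and it is preserved when entries of $w$ decrease. We use the following known bounds.

**Lemma 1** ([13]; [16, Theorem 1.9, Propositions 2.10 and 2.11]).

- (a) If $w$ satisfies Shearer's condition, then $\mu_i(w)\le Q_{\{i\}}(w)/Q_\emptyset(w)<\infty$.
- (b) If $(1+\delta)w$ satisfies it, then $\mu_i(w)\le1/\delta$.
- (c) If $e\Delta\max_iw_i\le1$, then $w$ satisfies it.

## 3 Analyzing Wildfire

Algorithm 1 is the lock-free form of this search. It samples terms independently from a distribution $q$ with $q_*=\min_iq_i>0$.

> **Algorithm 1: Wildfire.** Each core repeats the following *operation*.
> 1. Sample a term $i\sim q$.
> 2. Read the coordinates in $e_i$ one at a time, obtaining $\hat x$.
> 3. If $\hat x\in A_i$, draw $u\sim\rho_i(\hat x,\cdot)$. Then, for each $v\in e_i$, atomically add $[u]_v$ to $[x]_v$.

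An operation that draws an increment is a *fire*. It is *decided* when its last read ends, and the increment is drawn at that moment.

A scheduler interleaves the samples, reads and writes of all cores. It sees the whole past, including every increment drawn so far, and it may even know all future samples. We condition on any private randomness it uses.

### 3.1 Ordering the operations

Let $\omega=(s_1,s_2,\dots)$ be the sequence of samples. As in [2], we identify an operation with the index of its sample.

**Assumption 1.** Operation $t$ completes before sample $t+\tau+1$ is drawn.

This holds whenever each operation overlaps at most $\tau$ others, which is the assumption of [2].

For the iterates we use a second order, the "after read" order of [5]. The *virtual iterate* $y_a$ of a fire $a$ is $x_0$ plus the increments of all fires decided before $a$.

**Definition 2.** A *predecessor* of a fire $a$ is a conflicting fire decided before $a$. Let $r(a)$ be the largest index of a predecessor, or $0$ if there is none. The fire is *racing* if $r(a)\ge1$ and $a\le r(a)+\tau$. Otherwise it is *calm*.

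**Lemma 3.**

- (i) If $a$ is racing, then $1\le|a-r(a)|\le\tau$.
- (ii) If $a$ is calm, it reads exactly $[y_a]_{e_{s_a}}$.
- (iii) Let $a$ be calm, $r(a)<t<a$ and $s_t=s_a$. Then $t$ is not a calm fire. Moreover, either $t\ge a-\tau$, or $r(a)\ge1$ and $t\le r(a)+\tau$.

*Proof.* Operation $r(a)$ is sampled before $a$ completes, so $r(a)\le a+\tau$. This gives (i).

Let $a$ be calm. Put $t_0=r(a)+\tau+1$ if $r(a)\ge1$, and $t_0=1$ otherwise, so that $t_0\le a$. Consider the period from sample $t_0$ until $a$ is decided. Throughout it, all predecessors of $a$ have completed, and no other conflicting fire has been decided. Since additions commute, the memory on $e_{s_a}$ equals $y_a$ during this period. This gives (ii).

An operation $t$ with $s_t=s_a$ and $t_0\le t<a-\tau$ would run entirely within the period. It would read the same values as $a$ and fire, becoming a predecessor with index above $r(a)$. This is impossible. Finally, a fire $t$ as in (iii) is not a predecessor of $a$, so it is decided after $a$. Hence $r(t)\ge a>t$, and $t$ is racing. ∎

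### 3.2 Bounding the probability of a history

The *history* of a fire consists of that fire, its predecessors, their predecessors, and so on. With edges directed from predecessors, it is a witness. Its nodes with label $i$ are the first few fires of term $i$, in order of decision. Thus each node of a witness names a definite fire, "the $m$-th fire of term $i$", and distinct fires have distinct histories.

Fix a witness $H$ with $N$ nodes, a topological order of $H$, and a set $\mathcal R$ of its nodes. Let $E(H,\mathcal R)$ be the event that $H$ is the history of some fire and that its racing nodes are exactly $\mathcal R$. We bound this event first through the values and then through the timing.

**Lemma 4.**
$$\Pr\big(E(H,\mathcal R)\mid\omega\big)\le\prod_{a\notin\mathcal R}p_a\prod_{a\in\mathcal R}\lambda_a .$$

*Proof.* List the nodes in order as $a_1,\dots,a_N$. Fix a starting point $z_1$ and increments $u_1,\dots,u_N$, and put $z_{j+1}=z_j+u_j$. Define
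$$\phi_j=\rho_{a_j}([z_j]_{e_{a_j}},u_j)\quad(a_j\notin\mathcal R),\qquad \phi_j=\max_z\rho_{a_j}(z,u_j)\quad(a_j\in\mathcal R).$$

Suppose the event occurs with this starting point and these increments. Then $z_j$ agrees with the virtual iterate of $a_j$ on $e_{a_j}$, since the increments contributing there are in both cases those of its predecessors. By Lemma 3(ii), each $u_j$ was drawn from a distribution giving it mass at most $\phi_j$.

Given $\omega$ and $x_0=z_1$, this has probability at most $\prod_j\phi_j$. To see this, assume all $\phi_j>0$, since otherwise the probability is zero. Start a process at $1$. When the fire named by $a_j$ is decided, multiply the process by $1/\phi_j$ if the increment is $u_j$ and had conditional mass at most $\phi_j$. Otherwise set it to zero. This is a nonnegative supermartingale, and on the event in question it reaches $\prod_j\phi_j^{-1}$. The maximal inequality gives the claim.

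It remains to bound $|G|^{-d}\sum_{z_1,u_1,\dots,u_N}\prod_j\phi_j$. Replace the summation variable $z_1$ by $z_{N+1}$, and sum over $u_1,u_2,\dots,u_N$ in that order. At step $j$, the point $z_{j+1}$ is fixed and $z_j=z_{j+1}-u_j$. The sum is at most $p_{a_j}$ for a calm node and equals $\lambda_{a_j}$ for a racing node. The final sum over $z_{N+1}$ cancels $|G|^{-d}$. ∎

A racing node gains nothing from Lemma 4. It does, however, require a particular term to be sampled within a short window. The next lemma shows that these costs multiply, although the scheduler influences where the windows lie.

**Lemma 5.** Suppose $\tau q_i\le1/4$ for all $i$. The sequences $\omega$ for which $E(H,\mathcal R)$ can occur with sink index above $T$ lie in a set of probability at most
$$\min\{1,\,6^Ne^{-q_*T/2}\}\prod_{a\in\mathcal R}2\tau q_a\prod_{a\notin\mathcal R}(1-\tau q_a)^{-2}.$$

*Proof.* Take an execution in which the event occurs.

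*Deleting samples.* Call $t$ *superfluous* for a calm node $a$ if $r(a)<t<a$, $s_t=s_a$, and $t$ is not a node of $H$. The intervals $(r(a),a)$ of calm nodes with the same label are disjoint, so $t$ is superfluous for at most one node.

Delete all racing nodes and superfluous entries from $\omega$, and call the result $\omega'$. By Lemma 3(iii), each calm node $a$ is the first surviving entry with its label after index $r(a)$.

*Reinserting them.* We rebuild $\omega$ from $\omega'$, processing the nodes in the fixed order and marking their entries. The *anchor* of the next node $a$ is the rightmost marked entry among its in-neighbors. This is entry $r(a)$ of $\omega$. If $a$ has no in-neighbors, the anchor is the left end.

- If $a$ is racing, insert and mark its entry at a signed distance in $\{\pm1,\dots,\pm\tau\}$ from the anchor.
- If $a$ is calm, mark the first entry of $\omega'$ with its label to the right of the anchor. Then insert its superfluous entries one at a time. Each goes at most $\tau$ places to the right of the anchor or to the left of $a$.

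These distances suffice by Lemma 3, because distances in a subsequence are no larger than in $\omega$.

The choices form a *code* $c$, consisting of one signed distance for each racing node and two finite lists over $\{1,\dots,\tau\}$ for each calm node. A code defines a partial map $\Phi_c$ from sequences to sequences, and $\omega=\Phi_c(\omega')$. Let $q(c)$ be the product of the sampling probabilities of the inserted entries. Then
$$\sum_cq(c)=\prod_{a\in\mathcal R}2\tau q_a\prod_{a\notin\mathcal R}(1-\tau q_a)^{-2}. \tag{3.1}$$

For every measurable set $B$ of sequences,
$$\Pr(\omega\in\Phi_c(B))\le q(c)\Pr(\omega\in B). \tag{3.2}$$
Indeed, split the part of $B$ where $\Phi_c$ is defined into sets $B_J$, according to the tuple $J$ of final positions of the inserted entries. For $\omega$ to lie in $\Phi_c(B_J)$, its entries at $J$ must take prescribed values, and its remaining entries must form a sequence in $B_J$. The samples are i.i.d., so this has probability $q(c)\Pr(\omega\in B_J)$. Summing over $J$ proves (3.2).

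Taking $B$ to be all sequences proves the lemma with the factor $1$.

*Locating the sink.* Let $\pi$ assign to an entry the number of entries of $\omega'$ at or before it, with value $0$ at the left end. For a racing node, $\pi$ exceeds its value at the anchor by at most $\tau$. For a calm node, $\pi$ is the next position of its label in $\omega'$ after that value.

For a set $C$ of nodes, define $\pi_C(\omega')$ by starting at $0$ and going through $C$ in order. Add $\tau$ at a racing node, and move to the next occurrence of the label at a calm node. Both maps are monotone. Following anchors back from the sink therefore gives $\pi(\text{sink})\le\max_C\pi_C$.

At most $2\tau N$ entries were deleted. Thus $\omega'$ lies in
$$B=\{\max\nolimits_C\pi_C>T-2\tau N\}.$$
For an i.i.d. sequence, $\pi_C$ is at most $\tau N$ plus a sum of at most $N$ independent geometric variables. A geometric variable $X$ with parameter $q_i$ satisfies
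$$\mathbb Ee^{q_*X/2}\le\mathbb E(1-q_i/2)^{-X}=2 .$$
Markov's inequality and a union bound over $C$ give
$$\Pr(\omega\in B)\le4^Ne^{-q_*(T-3\tau N)/2}\le6^Ne^{-q_*T/2}.$$
Combining this with (3.1) and (3.2) completes the proof. ∎

The two lemmas yield our main result.

**Theorem 6.** Under Assumption 1, let
$$w_i=p_i+4\tau q_i\lambda_i .$$

- (a) If $w$ satisfies Shearer's condition, the expected number of fires of term $i$ is at most $\mu_i(w)$. The memory almost surely settles at a solution.
- (b) Suppose $(1+\delta)w$ satisfies Shearer's condition, with $0<\delta\le1$, and let $0<\beta<1/2$. With probability at least $1-\beta$, no operation with index above
$$T=\frac{O(1)}{\delta q_*}\log\frac n{\delta\beta}$$
fires. If sampling stops after $T$ operations, then with the same probability the memory holds a solution once they complete.

*Proof.* Write $h=\tau q_i$. Since $p_i+4h\le w_i\le1$, Lemma 5 applies, and
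$$\frac{p_i}{(1-h)^2}+2h\lambda_i\le p_i+\frac{2hp_i}{1-2h}+2h\lambda_i\le w_i .$$
Multiply the bounds of Lemmas 4 and 5 and sum over $\mathcal R$. This gives
$$\Pr(H\text{ is the history of a fire with index}>T)\le w(H)\min\{1,6^{|H|}e^{-q_*T/2}\}. \tag{3.3}$$

Summing (3.3) with $T=0$ gives the expectation bound in (a). By Lemma 1(a), there are almost surely finitely many fires. Every term is sampled infinitely often, so the final memory violates none.

For (b), put $\sigma=\lceil4\delta^{-1}\ln(6n/(\delta\beta))\rceil$ and $T=\lceil5\sigma/q_*\rceil$. Since $(1+\delta/3)^2\le1+\delta$, Lemma 1(b) applies to $(1+\delta/3)w$ with slack $\delta/3$. Witnesses with more than $\sigma$ nodes therefore contribute at most
$$(1+\delta/3)^{-\sigma}\,3n/\delta\le\beta/2 .$$
By (3.3), the others contribute at most $(n/\delta)6^\sigma e^{-5\sigma/2}\le\beta/2$.

Finally, a stopped run can be continued serially after its operations complete. If its memory were not a solution, the continuation would almost surely fire. ∎

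**Corollary 7.** Use the resampling rule and uniform sampling. Suppose $p_i\le p$ and $ep\Delta\le1-\varepsilon$. If
$$\tau\le\frac{\varepsilon n}{8e\Delta},$$
then $O(\varepsilon^{-1}n\log(n/(\varepsilon\beta)))$ operations find a solution with probability at least $1-\beta$.

*Proof.* We have $e\Delta w_i\le1-\varepsilon/2$. Apply Lemma 1(c) and Theorem 6 with $\delta=\varepsilon/2$. ∎

### 3.3 Comparison with the serial analysis

- For $\tau=0$ and the resampling rule, Theorem 6(a) is exactly the bound of [13].
- The operation count in Corollary 7 has the same order as for $\tau=0$. This is linear speedup in the sense of [2]. For fixed $p$, coupon collecting forces $\Omega(n\log n)$ samples even on disjoint terms.
- For $k$-CNF formulas, the corollary covers $\Delta\le(1-\varepsilon)2^k/e$. Unsatisfiable formulas exist with $\Delta=(1+o(1))2^k/e$ [20]. Thus dropping coordination costs nothing, asymptotically, in the admissible degree.

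## 4 Satisfiability Under Unbounded Delays

We now use the resampling rule on $k$-CNF formulas. Thus $G=\mathbb Z_2$, $|e_i|=k$ and $|A_i|=1$. We drop Assumption 1 and let the scheduler choose the clauses as well as the timing.

**Assumption 2.** Every operation completes, and every clause is checked infinitely often. Two operations on the same clause never overlap.

The last requirement holds automatically when the clauses are partitioned among the cores. As is usual for asynchronous systems, we measure time in *rounds*. A round ends as soon as every clause has had an operation that started and completed within it.

**Definition 8.** Let $\sigma=\lceil3\log_2n\rceil$. A formula is *locally sparse* if the following hold for every $j\le\Delta\sigma+1$.

- (S1) The conflict graph has at most $n^22^{(k-11)j}$ connected sets of $j$ clauses.
- (S2) Any $j$ clauses contain at least $(k-2)j$ variables.

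There are at most $n(e\Delta)^j$ connected sets of size $j$. Hence (S1) follows from $\Delta\le2^{k-13}$, which is the local lemma condition up to a constant.

Give each clause a tape of independent uniform increments, and let its $m$-th fire use the $m$-th entry.

**Theorem 9.** Let $k\ge25$ and let the formula be locally sparse. With probability at least $1-1/n$ over $x_0$ and the tapes, the following holds for all schedules satisfying Assumption 2 simultaneously. Each clause fires at most $\sigma$ times, and after $2\sigma+1$ rounds the memory is a solution and never changes again.

The next lemma, proved in Appendix A.1, shows that typical formulas qualify.

**Lemma 10.** Fix $k\ge25$ and $0<\alpha\le2^{k-13}/k^2$. A formula of $n=\lfloor\alpha d\rfloor$ independent uniform clauses is locally sparse with probability $1-o(1)$.

On these formulas, locking the variables of each operation would allow at most about $n/(\alpha k)$ concurrent operations. Theorem 9 allows all $n$.

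### 4.1 Proof of Theorem 9

A fire $b$ *feeds* a fire $a$ if $b$ writes to some variable before $a$ reads it. Additions of zero count as writes. Let $P(a)$ be the smallest set that contains $a$ and every fire feeding one of its members.

Let $m_i$ be the number of fires of clause $i$ in $P(a)$. These are its first $m_i$ fires, because earlier fires of a clause feed later ones. The support $S$ of the vector $m$ is connected. Put
$$F=\sum_im_i,\qquad M_v=\sum_{i:\,v\in e_i}m_i,\qquad b_i=\sum_{v\in e_i}\min\{m_i,M_v-m_i\}.$$

**Lemma 11.** For each vector $m$ there is an event, depending only on $x_0$ and the tapes, that holds whenever $m$ arises in some schedule. Its probability is at most
$$\prod_{i\in S}2^{-k}(3/4)^{k(m_i-1)}4^{b_i}.$$

*Proof.* At least $k-b_i$ variables of clause $i$ belong to no other clause of $S$. The first fire of $i$ reads their initial values, so $x_0$ falsifies the corresponding literals. This has probability at most $2^{b_i-k}$.

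Suppose the $\ell$-th increment of $i$, with $\ell<m_i$, has a one at $v$. Fires $\ell$ and $\ell+1$ of this clause read the same falsifying value of $v$. Hence another clause writes to $v$ between these reads, by a fire in $P(a)$. Different values of $\ell$ require different writes.

It follows that the first $m_i-1$ increments contain at most $b_i$ ones in total. If $X$ is their number of ones, then
$$\Pr(X\le b_i)\le2^{b_i}\,\mathbb E2^{-X}=2^{b_i}(3/4)^{k(m_i-1)}.$$
All these conditions concern disjoint sets of random bits, so their probabilities multiply. ∎

**Lemma 12.** If $|S|\le\Delta\sigma+1$, then $\sum_ib_i\le4F$.

*Proof.* Let $m_v^*$ be the largest $m_i$ among clauses containing $v$. A clause attaining it receives at most $M_v-m_v^*$ from $v$ in the sum defining $b_i$. The remaining clauses together receive at most the same amount.

We have $\sum_vM_v=kF$. Applying (S2) to the level sets of $m$ gives
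$$\sum_vm_v^*=\sum_{\ell\ge1}\Big|\bigcup_{i:\,m_i\ge\ell}e_i\Big|\ge(k-2)F .$$
Thus $\sum_ib_i\le2\sum_v(M_v-m_v^*)\le4F$. ∎

#### 4.1.1 Putting it all together

Sum the bound of Lemma 11 over vectors with $F>\sigma$ and connected support of size at most $\Delta\sigma+1$. Use Lemma 12, condition (S1), and $1\le2^{F-\sigma}$. The sum is at most
$$2^{-\sigma}n^2\sum_{j\ge1}\Big(2^{k-11}\sum_{\ell\ge1}2^{-k}\,512^\ell(3/4)^{k(\ell-1)}\Big)^j .$$
For $k\ge25$ we have $512(3/4)^k\le1/2$, so the expression in parentheses is at most $1/2$. The total is at most $2^{-\sigma}n^2\le1/n$. Assume that none of these events occurs.

Suppose $a$ is the first fire to be decided with $|P(a)|>\sigma$. For each conflicting clause, take its last fire $b$ that feeds $a$, if there is one. The sets $P(b)$ cover $P(a)\setminus\{a\}$, so $|P(a)|\le\Delta\sigma+1$. This is one of the excluded events. Hence $|P(a)|\le\sigma$ for every fire, and each clause fires at most $\sigma$ times.

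By Assumption 2, an operation spans at most two consecutive rounds. Let $a$ be decided in round $t\ge3$, and let $a'$ be an operation on the same clause contained in round $t-1$. If $a'$ fires, it feeds $a$. Otherwise some variable changes between the reads of $a'$ and $a$, and the fire responsible feeds $a$.

In either case, $a$ is fed by a fire decided in round $t-2$ or later. Induction on the order of decisions gives $|P(a)|\ge t/2$. No fire is therefore decided after round $2\sigma$, and all writes end by round $2\sigma+1$. The next round checks every clause without firing, so the memory is a solution. ∎

## 5 Limits of Lock-Free Search

Throughout this section we use Boolean variables, the resampling rule and uniform sampling. We use the fact that Hoeffding's inequality applies to the indicators of which terms, or groups of terms, are sampled, since these are negatively associated [21].

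**Theorem 13.** Fix integers $R,m\ge1$ with $2^m\ge R$. There is $c>0$ such that, for every large multiple $n$ of $R$, some instance with $\Delta=9R$ and all $p_i=2^{-m}$ has the following property. A scheduler under which each operation overlaps at most $81n/\Delta$ others keeps Algorithm 1 firing beyond operation $e^{cn}$, with probability at least $1-e^{-cn}$.

Together with Corollary 7, this determines the worst-case overlap threshold up to an absolute constant.

A similar failure occurs without an adversary. In each round of the *lock-step* schedule, all cores sample, then all read, and then all write.

**Theorem 14.** Let $N\to\infty$, and let $k,R$ be positive integers with $k\ge800\ln N$ and $kR\le N^{1/5}$. There is an instance with $n=NkR$, $\Delta=3kR$ and $p_i\le N^{-1/2}$ on which $9kn/\Delta$ lock-step cores fail as follows. With probability $1-o(1)$, none of the first $e^{k/400}$ rounds ends at a solution. The same holds if every term is checked once in every round.

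These instances satisfy even the stronger criterion $p\Delta^2\to0$. Taking $k=\Theta(\log N)$ forces any prescribed polynomial number of rounds at overlap $O(n\log n/\Delta)$. Taking $R=1$ and $k=\lfloor N^{1/5}\rfloor$ shows that resampling all violated terms at once can take $\exp(\Omega(n^{1/6}))$ rounds. Thus the independent set in the parallel algorithm of [3] cannot simply be omitted. The proof is in Appendix A.2.

### 5.1 Proof of Theorem 13

*The instance.* Take an $8$-regular graph on $N=n/R$ sites in which every set $S$ with $|S|\le\eta N$ has at least $4|S|$ neighbors outside $S$. Random regular graphs have this property for an absolute constant $\eta>0$ [22, §4.6].

Give each edge and each site its own *block* of variables. A block consists of $m$ groups of $\lceil\log_2(80m)\rceil$ bits. A site sees its own block and the blocks of its eight edges. Its *syndrome* is the vector in $\mathbb Z_2^m$ whose $j$-th entry is the parity of the $j$-th groups of these nine blocks.

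Each site has $R$ terms, forbidding $R$ distinct syndromes. Then $p_i=p=2^{-m}$ and $\Delta=9R$.

Call a fire *rich* if its increment has a one in every group of its eight edge blocks. Each fire is rich with probability at least $0.9$, independently of the past.

*The schedule.* The scheduler works in stages of $3N$ samples. A given site is sampled in a stage with probability at least $1-e^{-3}>0.95$. Put $M=\lfloor\min\{\eta,p/4\}N\rfloor$. A stage *succeeds* if it produces $M$ rich fires at distinct sites. The scheduler then holds back all writes of these $M$ fires and completes every other operation.

In the first stage, all operations read $x_0$. The initial syndromes are independent and uniform, because of the site blocks. The first operation at each sampled site is therefore a rich fire with probability at least $0.9p$, independently across sites. The stage succeeds with probability $1-e^{-\Omega(N)}$.

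In a later stage, let $S$ be the set of sites of the held fires. For each sampled neighbor $v\notin S$ of $S$, choose one operation at $v$ and one neighbor $u\in S$. The held fire at $u$ is rich. By releasing at most one of its writes in each group of the block $uv$, the scheduler can give $v$ any syndrome. It selects the one forbidden by the chosen operation.

These writes affect only the syndromes of $u$ and $v$, so the choices for different $v$ do not interfere. All chosen operations now read, and all fire. There are at least $4M$ candidate sites, so Hoeffding's inequality gives $M$ rich fires with probability $1-e^{-\Omega(N)}$.

A union bound shows that $e^{cn}$ consecutive stages succeed with probability at least $1-e^{-cn}$, for some $c=c(R,m)>0$. An operation overlaps only operations of its own stage and the two adjacent stages. There are at most $9N=81n/\Delta$ of these. ∎

## 6 Conclusions and Open Problems

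The perturbed iterate viewpoint of [2] extends to local search, where neither convexity nor contraction is available. Atomic additions make the virtual iterates well defined, and the randomness of sampling pays for the corrupted reads. The result is an additive correction to the local lemma, of optimal order.

Several questions remain.

1. What is the exact threshold? As $p\Delta\to0$, our bounds place it between $n/(4e\Delta)$ and $81n/\Delta$.
2. Lemma 3 uses the commutativity of additions. What is the threshold for plain stores when the scheduler sees values before they are written?
3. Does Theorem 9 hold for all $\Delta\le(1-\varepsilon)2^k/e$ under a condition like (S2)?
4. Can random backoff, with no further communication, give polylogarithmic time on all local lemma instances with one core per term?

## A Omitted Proofs

### A.1 Proof of Lemma 10

Variable degrees are binomial with bounded mean, so $\Delta\le\log n$ with probability $1-o(1)$. It therefore suffices to consider $j\le\log^3n$.

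A random clause meets a given clause with probability at most $k^2/d$. Summing over spanning trees, the expected number of connected sets of size $j$ is at most
$$\binom njj^{j-2}(k^2/d)^{j-1}\le en(ek^2\alpha)^{j-1}\le n2^{(k-11)j}.$$
By Markov's inequality, (S1) fails for a given $j$ with probability at most $1/n$.

Next, reveal the $kj$ variables of $j$ given clauses one at a time. Each repeats an earlier variable with conditional probability at most $kj/(d-k)$. A violation of (S2) needs at least $2j$ repeats, so its probability is at most
$$\binom nj2^{kj}\Big(\frac{kj}{d-k}\Big)^{2j}=\big(O(j/n)\big)^j .$$
Both failure bounds sum to $o(1)$ over $j\le\log^3n$. ∎

### A.2 Proof of Theorem 14

*The instance.* Arrange $N$ sites of $k$ bits on a directed cycle. Let $X\sim\mathrm{Bin}(k,1/2)$, and let $\theta$ be the least integer for which $\gamma=\Pr(X>\theta)\le N^{-1/2}$.

Hoeffding's inequality gives $\theta\le0.6k$. Hence $\Pr(X=\theta)\le2\Pr(X=\theta+1)$, and the minimality of $\theta$ gives $\gamma\ge N^{-1/2}/3$.

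Call a site *hot* if it has more than $\theta$ ones. For each site $u$ and each bit $v$ of the next site, include $R$ copies of the term that is violated when $u$ is hot and $v=0$. Then $n=NkR$, $\Delta=3kR$ and $p_i=\gamma/2$. The number of cores is $3Nk$.

Call a state *active* if every site has between $0.4k$ and $0.9k$ ones, and some but not all sites are hot. An active state is not a solution. The initial state is active with probability $1-o(1)$.

*One round.* Suppose the state is active. Each pair $(u,v)$ goes unchecked with probability at most $e^{-3}<0.05$. Except with probability $Ne^{-k/200}$, every site $u$ therefore has fewer than $0.1k$ unchecked pairs. This holds trivially if all terms are checked.

Condition on such a sample. Every hot site has a firing term, because the next site has at least $0.1k$ zeros. All bits touched by a fire become independent and uniform. There are three cases.

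- A hot site is completely resampled, so its expected number of ones is $k/2$.
- A site that is not hot and does not follow a hot site is unchanged.
- A site that is not hot but follows a hot site has $h\in[0.4k,0.6k]$ ones. It keeps them, and all but at most $0.1k$ of its zeros are resampled. Its expected number of ones lies in $[0.65k,0.8k]$.

Except with probability $2Ne^{-k/200}$, every count differs from its mean by less than $0.05k$. All counts then remain in $[0.4k,0.9k]$. A site of the third kind exists, and it becomes hot.

For all sites to become hot, every site that was not hot must follow a hot one. At least $N/2$ sites would then have been completely resampled and come out hot. This has probability at most $2^{-N/2}$.

The next state is thus active except with probability
$$3Ne^{-k/200}+2^{-N/2}\le4e^{-3k/800}.$$
A union bound over $e^{k/400}$ rounds gives failure probability at most $4e^{-k/800}\le4/N$. ∎
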